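# A Square Law for Deinterleaving Many Gaussian Renewal Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how timing-only deinterleaving degrades as the number of sources grows. There are $K$ renewal sources and no clutter. Their spacings are truncated Gaussian, with a small common standard deviation $\sigma$ and known means drawn independently from a bounded density on a fixed interval. As $\sigma\to0$, the labeling error can vanish if and only if $K\sigma\to0$, whereas a source can be tracked with vanishing timing error if and only if $K\sigma^2\to0$. An algorithm of nearly linear complexity attains timing error $O(\sigma+K\sigma^2)$ in probability. A matching converse is proved in the limit $K\to\infty$ at a fixed load $c$, the mean number of pulses in a time $\sigma$. In that limit and for large $c$, the optimum timing error has order $c\sigma$, a reliable list of candidate sources for a pulse has size of order $c^2$, and the optimum probability of a correct label is $c^{-2+o(1)}$. The converse covers every receiver, including joint maximum likelihood.**

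***Index Terms*—Deinterleaving, renewal process, jittered PRI radar, source separation, tracking, large-system limit.**

## I. INTRODUCTION

Suppose that $K$ sources emit nearly periodic pulse trains, and that a receiver records all the arrival times without labels. How large can $K$ be before timing no longer tells the sources apart, and how does performance deteriorate on the way?

An application may need the answer for any of three tasks:

- Labeling: Which source emitted a given pulse?
- Screening: Can timing produce a short list of candidate sources, to be resolved by pulse shape?
- Tracking: When does a given radar, animal or heart emit its pulses?

Young, Høst-Madsen and Nosal [1] formulated timing-only separation for renewal processes. They gave an exact maximum likelihood (ML) algorithm of complexity $O(M^{K+1})$ for $M$ pulses, and a lower bound on the error for two truncated Gaussian sources. They examined the dependence on $K$ by simulation, with randomly drawn means and $K\le5$. In their bound a genie resolves everything except one binary decision, so it cannot describe mixtures in which most labels are wrong.

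Other work on deinterleaving has mainly concerned algorithms and consistency. [2] used histograms of time differences, and [3] used network flow for similar sources in clutter. [4] and [5] proved consistency when the sources emit symbols from disjoint alphabets. Limits for associating many objects have been studied in planted matching models with independent weights [6], [7].

Closest in its mathematics is the problem of tracking a single random walk in independent noise. [8] and [9] studied this as a planted directed polymer, using simulation and methods of statistical physics. In one space dimension, polymer disorder of strength $\beta$ becomes relevant after about $\beta^{-4}$ steps [10]. If the other sources were Poisson clutter, this would suggest a timing error of order $K\sigma^2$.

However, the other sources are not clutter. Each is as predictable as the source of interest. A joint receiver can track them, discount their pulses, refine all its estimates and repeat. Since the mixture contains no external noise, it is not evident where this improvement stops.

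Our main result is that, in the large-system limit, joint processing improves the timing error by at most a constant factor over a simple tracker that handles one source at a time. The proof shows that the mixture supplies its own noise, at every scale up to the order of $K\sigma^2$. We also find the order of the number of sources that can be labeled, $1/\sigma$, and of the number that can be tracked, $1/\sigma^2$. To our knowledge these limits are new.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

We use the truncated Gaussian model of [1], with the following assumptions:

- The periods $\mu=(\mu_1,\dots,\mu_K)$ are independent, with a fixed bounded density $g$ supported in $[1,b]$.
- Given the periods, the pulse trains $X_1,\dots,X_K$ are independent stationary renewal processes on $\mathbb R$. The spacing law of $X_k$ is $\mathcal N(\mu_k,\sigma^2)$ conditioned to be positive.
- The receiver knows $\sigma$, all the periods, and the whole mixture $Y=\bigcup_kX_k$.

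Probabilities include the draw of the periods. The *load* is

$$c=K\sigma\,E[1/\mu_1],\qquad c_+=\max(c,1).$$

Apart from the negligible effect of truncation, $c$ is the mean number of pulses in a time $\sigma$.

Performance is measured at a reference time $t$. All our bounds are uniform in $t$. Let $\Lambda$ be the expected number of pulses in $[t,t+1)$.

- The *error probability* $P_e$ is the expected number of these pulses that are mislabeled, divided by $\Lambda$. Its minimum over all receivers is $P_e^*$.
- A *list receiver* attaches a set of sources to each of these pulses. Its *mean list size* is the expected total size of the sets, divided by $\Lambda$. Its *success probability* $P_s$ is the expected number of pulses whose set contains the true source, divided by $\Lambda$.
- A *tracker* for source $k$ outputs a time in $[t,t+b]$. Its *timing error* $\Delta_k$ is the distance from that time to the nearest pulse of $X_k$.

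We write $C$ for positive constants that depend only on $g$ and $b$ and may change between occurrences. A subscript indicates a further dependence. No constant depends on $K$, $\sigma$ or $c$. The $\mathcal N(0,v)$ density is $\varphi_v$, with $\varphi=\varphi_1$, and $\Phi$ is the standard normal distribution function.

## III. TIMING-BASED TRACKING AND SEPARATION

The tracker uses folding, a classical way of detecting periodic pulses [11]. Place boxes of half-width $w$, one period apart, over $n$ periods. If $\sigma\sqrt n\ll w$, correctly placed boxes collect $n$ pulses from the source of interest. The contribution of the other sources has variance $O(Knw)$, as Lemma 1 will show. We therefore want

$$Kw\ll n\ll w^2/\sigma^2,$$

which is possible when $w\gg K\sigma^2$. Searching all phases with narrow boxes would give many false peaks, so Algorithm 1 narrows the boxes in stages.

---

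**Algorithm 1:** Coarse-to-Fine Tracking of Source $k$.

Given $Y$, $\mu_k$ and a target accuracy $r$ with $2c_+\sigma\le r\le1/4$:

1) Set $w_j=2^{j-1}r$ for $0\le j\le j^*$, where $j^*$ is the last index with $w_j\le1/8$. Let $n_j$ be the smallest power of two that is at least $c_+^{1/2}(w_j/\sigma)^{3/2}$.
2) At level $j$, split the integers into blocks $\{an_j,\dots,(a+1)n_j-1\}$, $a\in\mathbb Z$. Take a grid of $\lceil\mu_k/w_j\rceil$ equally spaced phases in $[0,\mu_k)$. Distances between phases are taken modulo $\mu_k$.
3) For $j=j^*,\dots,0$ and each block of level $j$:
   a) If $j=j^*$, every grid phase is a candidate. Otherwise the candidates are the grid phases within $4w_j$ of the phase selected for the enclosing block of level $j+1$.
   b) Select the candidate $\theta$ with the most pulses in the boxes $[\theta+i\mu_k-w_j,\ \theta+i\mu_k+w_j]$, where $i$ ranges over the block.
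4) Let $\hat\theta$ be the phase selected for the level-0 block containing $\lfloor t/\mu_k\rfloor$. Output the point of $\hat\theta+\mu_k\mathbb Z$ in $[t,t+\mu_k)$.

---

Each level uses $O(1)$ boxes per source and period, and a box is counted by binary search. Tracking all sources through a long record of $M$ pulses thus takes $O(M\log M\log(1/\sigma))$ operations. Lists and labels are obtained by letting each source claim the pulses near its predicted times.

*Theorem 1:* There is $\sigma_0>0$, depending only on $g$ and $b$, such that the following hold for all $K\ge1$ and $\sigma\le\sigma_0$.

(a) For $2c_+\sigma\le r\le1/4$, Algorithm 1 satisfies

$$P(\Delta_k>r)\le C\,(c_+\sigma/r)^{1/2}. \tag{1}$$

(b) For every $\epsilon>0$, some list receiver has $P_s\ge1-\epsilon$ and mean list size at most $C_\epsilon c_+^2$. Moreover, $1-P_e^*\ge1/(Cc_+^2)$.

The proof is in Appendix A.

## IV. LIMITS FOR ARBITRARY RECEIVERS

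### A. Theoretical Error Analysis at a Fixed Load

The next theorem places no restriction on computation or on the length of the record.

*Theorem 2:* Let $\sigma\to0$ and $K\to\infty$ so that the load tends to $c\in(0,\infty)$. Let $0<\epsilon<1$.

(a) For any trackers and any fixed $x\ge1/c$,

$$\limsup P(\Delta_1\le x\,c\sigma)\le C_\epsilon\,x^{1-\epsilon}. \tag{2}$$

(b) For any fixed $L\ge1$ and any list receivers with mean list size at most $L$,

$$\limsup P_s\le C_\epsilon\,(L/c^2)^{1-\epsilon}. \tag{3}$$

The proof is in Appendix B.

In this limit, for large $c$ and any fixed confidence level, Theorems 1 and 2 determine the timing error $c\sigma$ and the list size $c^2$ up to constant factors. Taking $L=1$ gives the square law: for $c\ge1$,

$$\frac1{Cc^2}\le\liminf(1-P_e^*)\le\limsup(1-P_e^*)\le\frac{C_\epsilon}{c^{2-\epsilon}}. \tag{4}$$

The two powers of $c$ have separate causes. A source can be located only to within about $c\sigma$, and every interval of length $\sigma$ holds about $c$ pulses.

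The converse is an induction over scales. Given its two neighbors, a pulse is uncertain on scale $\sigma$. Suppose that a fixed fraction of the interfering pulses are uncertain on scale $\ell\sigma$. We show that they conceal a stretch of order $\ell^2$ pulses of another source, and leave its middle pulse uncertain on scale $2\ell\sigma$. Such middle pulses then serve as interference at the next scale. The uncertain fraction does not decrease from one scale to the next, and the doubling continues until $\ell$ has order $c$.

### B. The Number of Sources

The last theorem allows any relation between $K$ and $\sigma$.

*Theorem 3:* Let $\sigma\to0$, with $K=K(\sigma)$ arbitrary.

(a) $P_e^*\to0$ if and only if $K\sigma\to0$.

(b) There are trackers with $\Delta_1\to0$ in probability if and only if $K\sigma^2\to0$.

The proof is in Appendix C.

## V. CONCLUSION

For Gaussian jitter with known random periods, the number of sources that timing can track is, in order of magnitude, the square of the number it can label. In the large-system limit, labeling does not collapse at any finite load. Its success probability decays with exponent two, and a bank of simple trackers attains the optimum orders of timing error and list size.

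Some questions remain. Our constants are far too crude to predict numerical performance, and (4) leaves a factor $c^{o(1)}$ undetermined. Theorem 2 takes $K\to\infty$ before $c$ grows. When $c$ grows like $\sigma^{-\gamma}$ with $0<\gamma<1$, Theorem 1 still applies, but we have not proved a matching converse. We have also not treated unknown periods or missed pulses.

## APPENDIX A
## PROOF OF THEOREM 1

*Lemma 1:* For small $\sigma$ and every bounded, compactly supported $F$,

$$E\operatorname{Var}\Big(\sum_{y\in X_1}F(y)\,\Big|\,\mu_1\Big)\le C\int F^2 .$$

*Proof:* Let $\hat f$ be the characteristic function of the spacing and $\lambda\le1$ the pulse rate. By the spectral formula for a stationary renewal process [12, Sec. 8.2], the conditional variance is

$$\frac{\lambda}{2\pi}\int|\hat F(q)|^2S(q)\,dq,\qquad S=\frac{1-|\hat f|^2}{|1-\hat f|^2}.$$

It suffices to show that $ES(q)\le C$.

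For $0<|q|<1/b$ we have $1-|\hat f|^2\le2q^2\sigma^2$ and $|1-\hat f|\ge|\sin q\mu_1|-2|q|\sigma\ge|q|/2$. Hence $S\le8\sigma^2$.

For $|q|\ge1/b$, put $\rho=e^{-\sigma^2q^2/2}$. Then

$$|\hat f(q)-\rho e^{iq\mu_1}|\le2\Phi(-1/\sigma)\le(1-\rho)/2,$$

so $S(q)\le12(1-\rho^2)/|1-\rho e^{iq\mu_1}|^2$. The last fraction is a Poisson kernel. As a function of $\mu_1$, it averages to one over each interval of length $2\pi/|q|$. Thus $ES(q)\le12\|g\|_\infty(b+2\pi b)$. ∎

*Part (a).* Number the pulses of source $k$ as $t_i$, with $t_0$ the first after $t$. Call $t_0$ modulo $\mu_k$ the true phase. At each level consider the block containing $\lfloor t/\mu_k\rfloor$. Call a grid phase *relevant* if $j=j^*$ or if it is within $7w_j$ of the true phase. There are at most $C$ relevant phases per level, and they do not depend on the other sources. Given the periods, the mean number of interfering pulses in the boxes is the same for every phase.

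We require two events at level $j$:

1) $|t_i-t_0-i\mu_k|\le w_j/2$ for all $|i|\le n_j+3$.
2) For each relevant phase, the interfering count differs from its conditional mean by less than $n_j/2$.

By Kolmogorov's maximal inequality, the first fails with probability at most $C\sigma^2n_j/w_j^2$. Here the length-biased spacing that covers $t$ also has mean square deviation $O(\sigma^2)$ from $\mu_k$. The bias due to truncation is exponentially small in $\sigma^{-2}$, and is negligible because $n_j\le\sigma^{-2}$.

By Lemma 1 and Chebyshev's inequality, the second event fails with probability at most $CKw_j/n_j$. Both bounds are at most $C(c_+\sigma/w_j)^{1/2}$. Their sum over $j$ is at most the right side of (1).

Assume that all these events hold. A phase within $w_j/2$ of the true phase collects $n_j$ pulses of source $k$. A phase more than $3w_j/2$ away collects none. We claim that the selected phase has error at most $3w_j/2$.

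This is immediate for $j=j^*$. If it holds at level $j+1$, that level has error at most $3w_j$. All candidates at level $j$ are then relevant, and one of them is within $w_j/2$ of the true phase. Event 2 gives the claim at level $j$. Finally $\Delta_k\le3w_0/2+w_0/2=r$, which proves (1).

*Part (b).* Fix an integer $s\ge0$. Source $k$ claims all pulses of $[t,t+1)$ within $r$ of $\hat\theta+\mu_k\mathbb Z$, unless there are more than $s+2$ of them, in which case it claims none. The list of a pulse consists of the sources that claim it.

On the events above, source $k$ has at most two pulses in $[t,t+1)$, and they lie within $r$ of $\hat\theta+\mu_k\mathbb Z$. Any other pulse in that range is within $2r$ of $t_0+\mu_k\mathbb Z$. The expected number of interfering pulses of $[t,t+1)$ with this last property is at most $4Kr$. Therefore

$$P(\text{source }k\text{ misses one of its pulses})\le C(c_+\sigma/r)^{1/2}+\frac{4Kr}{s+1}. \tag{5}$$

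Take $r=xc_+\sigma$ and $s=\lceil xKr\rceil$, with $x\ge2$. The count $|X_k\cap[t,t+1)|$ has bounded second moment, and $\Lambda\ge K/C$. By (5) and the Cauchy–Schwarz inequality, $P_s\ge1-Cx^{-1/4}$. The mean list size is at most $K(s+2)/\Lambda\le Cx^2c_+^2$.

If this $r$ exceeds $1/4$, list all sources instead, since then $K\le bc/\sigma\le4bxc_+^2$. Choosing $x$ large proves the statement on lists.

To obtain labels, choose uniformly from each nonempty list. By the Cauchy–Schwarz inequality, the probability of a correct label is at least $P_s^2$ divided by the mean list size. Taking $\epsilon=1/2$ completes the proof. ∎

## APPENDIX B
## PROOF OF THEOREM 2

The recursion is in the spirit of the genie-aided tree arguments of coding theory [13]. Extracting a uniform component from a conditional law is the splitting idea of Doeblin and Nummelin [14]. The moment estimates follow the usual method for the stochastic heat equation [15].

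Write $\|U\|_p=(E|U|^p)^{1/p}$ for $p\ge2$. Norms of functions are written $\|\cdot\|_{L^p}$. We use three standard inequalities [15], [16]:

- *Rosenthal:* The average of $N$ independent copies of a centered variable $U$ has $p$-norm at most $C_p(N^{-1/2}\|U\|_2+N^{-1+1/p}\|U\|_p)$.
- *Burkholder:* Martingale differences satisfy $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$.
- *Kolmogorov:* If a continuous process on $[-3,3]$ has $\|U(0)\|_4\le a$ and $\|U(u)-U(u')\|_4\le a|u-u'|^{1/2}$, then $E\sup|U|\le Ca$.

### A. One Pulse in a Mask

Put $\nu=c/8$ and $J=256$. A *window of scale* $\ell$ is a time interval of length $J\ell\sigma$, divided into $J$ equal cells. Within a window we measure position from its center in units of $\sigma$. It then becomes $W=[-128\ell,128\ell)$, with cells $H_1,\dots,H_J$ of length $\ell$.

A *mask* on a window is the union of $J-1$ independent Poisson processes of intensity $\nu$, one on each *double cell* $H_i\cup H_{i+1}$. Its *census* is the list of the numbers of points in these $J-1$ processes.

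Consider the channel with input $x\in W$ whose output $O$ consists of the census and the unlabeled union of the mask with $\{x\}$. Let $Q$ be the output law when the input is uniform. Let $\xi_O$ be $|W|$ times the corresponding posterior law of the input. Thus

$$dx\,P(dO\mid x)=\xi_O(dx)\,Q(dO). \tag{6}$$

Under $Q$, the random measure $\xi=\xi_O$ has mean equal to Lebesgue measure on $W$.

*Lemma 2:* Let $\nu\ge16$ and $\ell\ge1/2$. Under $Q$,

$$\Big\|\int F\,d\xi-\int_WF\Big\|_p\le C_p\nu^{-1/2}\big(\|F\|_{L^2}+\|F\|_{L^p}\big), \tag{7}$$

$$E\sum_y|F(y)|\,\xi(\{y\})^p\le C_p\nu^{1-p}\int|F|. \tag{8}$$

*Proof:* Let the $i$-th process of the mask have $A_i$ points in $H_i$ and $B_i$ points in $H_{i+1}$. These counts are independent Poisson variables with mean $m=\nu\ell\ge8$. Let $\kappa_i$ be the number of output points in $H_i$.

Given all the counts and the input's cell, the points are independent and uniform in their cells. So the posterior probability $q_i$ of $x\in H_i$ depends only on the census and $(\kappa_1,\dots,\kappa_J)$. Each output point in $H_i$ has $\xi$-mass $J\ell q_i/\kappa_i$, and $q_i=0$ if $\kappa_i=0$.

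The quantity

$$A_i^*=\sum_{j\le i}\kappa_j-\sum_{j<i}(A_j+B_j)=A_i+\mathbf 1\{x\in H_1\cup\dots\cup H_i\}$$

is observable. A hypothesis about the input's cell therefore determines all $A_j$ and $B_j$. Changing the hypothesis from $H_{i+1}$ to $H_i$ lowers $A_i$ by one, raises $B_i$ by one, and changes nothing else. Hence

$$\frac{q_i}{q_{i+1}}=\frac{A_i^*}{A_i+B_i-A_i^*+1}$$

on the event that all $A_j,B_j$ lie in $[m/2,3m/2]$. On that event,

$$|Jq_i-1|\le\frac Cm\sum_j\big(|A_j-m|+|B_j-m|+1\big).$$

Its complement has probability at most $Ce^{-m/C}$, and $|Jq_i-1|\le J$ always. Thus $\|Jq_i-1\|_p\le C_pm^{-1/2}$. Also, $\kappa_i$ dominates a Poisson variable of mean $m$, so $E[\kappa_i^{-a};\kappa_i\ge1]\le C_am^{-a}$ for $a>0$.

Let $\bar F_i$ be the average of $F$ over the output points in $H_i$. The contribution of $H_i$ to the difference in (7) is

$$(Jq_i-1)\int_{H_i}F+Jq_i\Big(\ell\bar F_i-\int_{H_i}F\Big),$$

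where the second term is zero if $\kappa_i=0$. The first term has $p$-norm at most $C_pm^{-1/2}\ell^{1/2}\|F\|_{L^2}$. Rosenthal's inequality, applied given the counts, bounds the $p$-norm of the second by

$$C_p\big(\nu^{-1/2}\|F\|_{L^2}+\nu^{-1+1/p}\|F\|_{L^p}\big).$$

This proves (7). The contribution of $H_i$ to (8) is at most $(J\ell)^pE[\kappa_i^{1-p};\kappa_i\ge1]\,\ell^{-1}\int_{H_i}|F|$, which proves (8). ∎

### B. A Pulse Train in Masks

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$ under $Q$, and define

$$Z_1=\varphi,\qquad Z_{i+1}(x)=\int\varphi(x-y)Z_i(y)\,\xi_i(dy).$$

Suppose that a standard Gaussian random walk starts at zero, and that its positions at steps $1,\dots,n-1$ are sent through independent masks. Restrict to the event that these positions lie in $W$. By (6), the joint law of the position at step $n$ and the outputs is then

$$Z_n(x)\,dx\ Q^{\otimes(n-1)}(dO). \tag{9}$$

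Iterating the recursion gives $Z_n=\varphi_n-G_n+R_n$, where

$$G_n(x)=\sum_{i<n}\int_{W^c}\varphi_{n-i}(x-y)Z_i(y)\,dy,$$

$$R_n(x)=\sum_{i<n}\int_W\varphi_{n-i}(x-y)Z_i(y)\,\big(\xi_i(dy)-dy\big).$$

The terms of $R_n$ are martingale differences. The term $G_n\ge0$ accounts for first exits from $W$. In particular $E\sum_i\int_{W^c}Z_i\le1$, and $EG_n(x)/\varphi_n(x)$ is the probability that a Gaussian bridge from $0$ to $x$ leaves $W$ before step $n$.

For a nonnegative function $Z$, put

$$\omega_d(Z)=\int\inf_{u\le x\le u+d}Z(x)\,du .$$

*Lemma 3:* Let $\nu\ge16$ and $\ell\ge1/2$. For each $p\ge2$ there is $\delta_p>0$ such that $\sqrt n\le\delta_p\nu$ implies

$$\|Z_n(x)\|_p\le2\varphi_n(x),\qquad\|R_n(x)\|_p\le C_p(\sqrt n/\nu)^{1/2}\varphi_n(x). \tag{10}$$

There is also an absolute $\delta>0$ such that $\sqrt n=16\ell\le\delta\nu$ implies

$$E\,\omega_{4\ell}(Z_n)\ge1/2. \tag{11}$$

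*Proof:* We prove (10) by induction, the case $n=1$ being trivial. Suppose that its first inequality holds for all $i<n$. For deterministic functions $F_i$, the inequalities of Burkholder and Minkowski together with (7) give

$$\Big\|\sum_{i<n}\int_WF_iZ_i\,(d\xi_i-dy)\Big\|_p^2\le\frac{C_p}{\nu}\sum_{i<n}\big(\|F_i\varphi_i\|_{L^2}^2+\|F_i\varphi_i\|_{L^p}^2\big). \tag{12}$$

Take $F_i(y)=\varphi_{n-i}(x-y)$. Then

$$F_i(y)\varphi_i(y)=\varphi_n(x)\,\varphi_{v_i}(y-ix/n),\qquad v_i=i(n-i)/n\ge1/2.$$

Both squared norms of $\varphi_{v_i}$ are at most $Cv_i^{-1/2}$, and $\sum_iv_i^{-1/2}\le C\sqrt n$. This proves the bound on $R_n$. Since $0\le Z_n\le\varphi_n+|R_n|$, a small enough $\delta_p$ closes the induction.

Next use (12) with $p=4$ and $F_i(y)=\varphi_{n-i}(x-y)-\varphi_{n-i}(x'-y)$. Put $h=|x-x'|$.

- For $i\le n/2$, bound $F_i$ by its supremum. The $i$-th summand is at most $Cn^{-1}i^{-1/2}\min(1,h^2/n)$.
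- For $i>n/2$, bound $\varphi_i$ by its supremum. With $j=n-i$, the summand is at most $Cn^{-1}j^{-1/2}\min(1,h^2/j)$.

Each group sums to at most $Ch/n$. Hence $\|R_n(x)-R_n(x')\|_4^2\le Ch/(\nu n)$. Kolmogorov's inequality, applied to $u\mapsto\sqrt nR_n(u\sqrt n)$, yields

$$E\sup_{|x|\le3\sqrt n}|R_n(x)|\le Cn^{-1/2}(\sqrt n/\nu)^{1/2}.$$

Now let $\sqrt n=16\ell$, so that $W=[-8\sqrt n,8\sqrt n)$. For $|x|\le3\sqrt n$, $y\notin W$ and $j\le n$, we have $\varphi_j(x-y)\le\varphi(5)/\sqrt n$. Consequently $E\sup_{|x|\le3\sqrt n}G_n(x)\le\varphi(5)/\sqrt n$.

In the integral defining $\omega_{4\ell}$, keep only the intervals contained in $[-3\sqrt n,3\sqrt n]$. Since $4\ell=\sqrt n/4$,

$$E\,\omega_{4\ell}(Z_n)\ge2\big(\Phi(3)-\Phi(1/8)\big)-6\varphi(5)-C\delta^{1/2}\ge0.89-C\delta^{1/2}.$$

A small enough $\delta\le\delta_4$ gives (11). ∎

### C. The Mixture Contains Masks

We say that $(\mu,Y)$ is *masked* on given disjoint windows if it can be realized as follows. The set $Y$ is the union of a set $Y^\circ$ and independent masks, one on each window. The pair $(\mu,Y^\circ)$ is conditionally independent of the masks given their censuses.

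Let $\mathsf M(\ell)$ be the following statement.

> Fix $s$ and $a$, and take any sequence of systems with $\sigma\to0$ and load tending to $c$. For each system choose at most $s$ disjoint windows of scale $\ell$. Choose also a set $V$, disjoint from them, made of at most $s$ intervals of length at most $a\sigma$. Let all these sets lie in $[-a,a]$. Condition every source, including its period, on having no pulse in $V$. Then the law of $(\mu,Y)$ is within $o(1)$ in total variation of a law that is masked on the windows.

Since the sequence is arbitrary, the error is uniform over the choices of windows and $V$.

*Lemma 4:* If $c$ exceeds an absolute constant, then $\mathsf M(\ell)$ holds for some $\ell\ge\max(1/2,c/C)$.

*Proof:* We prove $\mathsf M(1/2)$. We also prove that $\mathsf M(\ell)$ implies $\mathsf M(2\ell)$ whenever $\ell\in\{1/2,1,2,4,\dots\}$ and $16\ell\le\delta\nu$. Together these give the lemma. One construction handles both, with $n=1$ in the base case and $n=256\ell^2$ in the induction step.

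*Step 1: Visitors.* Let $U$ be the union of the given windows. Call a source a *visitor* if it has a pulse in $U$. This has probability $O(\sigma)$.

Averaged over its period, a source has bounded pair density on $[-a,a]^2$. Indeed, a sum of $i$ untruncated spacings has density at most $\|g\|_\infty/i$. Truncation multiplies this bound by at most $2^i$, and the terms with $i>4a$ are summably small by the Gaussian tail. A source therefore has two pulses in $U\cup V$ with probability $O(\sigma^2)$.

We have $K\sigma^2\to0$. By Poisson approximation and Campbell's formula [12], we may thus replace the visitors by a marked Poisson process, at a cost $o(1)$ in total variation. The visiting pulse $t_0$ has intensity $c/\sigma$ on $U$. Its marks are a uniform source index, a period $\mu'$ with density proportional to $g(\mu')/\mu'$, and independent spacings that determine its other pulses $t_i$. At a further cost $o(1)$, the $2n$ spacings nearest to $t_0$ may be taken untruncated.

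*Step 2: Child windows.* For each visitor, extrapolate from its pulses $t_n$ and $t_{-n}$ by setting $u^\pm=t_{\pm n}\mp n\mu'$. Define

$$x_i^\pm=\frac{t_{\pm(n-i)}-u^\pm\mp(n-i)\mu'}{\sigma},\qquad0\le i\le n.$$

Then $x_0^\pm=0$. From now on measure $t_0$ and $u^\pm$ in units of $\sigma$ whenever they appear in an intensity, so that $x_n^\pm=t_0-u^\pm$ there. These variables have intensity

$$c\,dt_0\,du^+du^-\prod_\pm\Big(\prod_{i=1}^n\varphi(x_i^\pm-x_{i-1}^\pm)\prod_{i=1}^{n-1}dx_i^\pm\Big). \tag{13}$$

The index, period and outer spacings form a mark that is independent of them.

Give each visitor $2n-2$ *child windows* of scale $\ell$, centered at the times $u^\pm\pm j\mu'$ for $1\le j<n$. The number and range of these windows are bounded in probability. The periods are independent with a bounded density, and $u^\pm$ is within $O_P(\sigma)$ of $t_0$. Hence, with probability $1-o(1)$, the child windows are disjoint from each other and from $U\cup V$.

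Given the visitors, the other $K-O_P(1)$ sources are independent and conditioned to avoid $U\cup V$. Their load still tends to $c$. By $\mathsf M(\ell)$, at a cost $o(1)$ we may replace their law by one that is masked on the child windows.

We can generate this law in two stages. First attach independent masks to the child windows as further marks of the visitors. Then generate the remaining pulses and periods, using only the visitors' indices, the positions of the child windows and the censuses. In the base case there are no child windows, and no induction hypothesis is needed.

*Step 3: Records.* Call a visitor *confined* if each of its $2n-2$ intermediate pulses lies in its child window. The *record* of a confined visitor consists of its index, period, outer spacings, $u^+$, $u^-$, and the channel outputs of its child windows. The record of any other visitor consists of all its data.

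The periods, and all of $Y$ except the visiting pulses of the confined visitors, can be generated from the records alone. By (9) and (13), the pairs $(t_0,\text{record})$ of confined visitors form a Poisson process, independent of the other visitors. Omitting the independent mark, its intensity is

$$c\,Z_n^+(t_0-u^+)\,Z_n^-(t_0-u^-)\,dt_0\,du^+du^-\,Q^{\otimes(2n-2)}(dO). \tag{14}$$

Here $Z_n^+$ and $Z_n^-$ are independent copies of $Z_n$ under the product law.

*Step 4: Splitting.* Each point of $U$ lies in at most two double cells $I$ of the given windows. The density in (14) therefore dominates

$$\sum_I\frac c2\,\mathbf 1_I(t_0)\ \inf_{y\in I}Z_n^+(y-u^+)\ \inf_{y\in I}Z_n^-(y-u^-).$$

Split the Poisson process into independent parts, one for each summand and one for the remainder. In the part belonging to $I$, each pulse $t_0$ is uniform on $I$ and independent of its record. Integrating out the record shows that this part has intensity

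$$\frac c2\big(E\,\omega_{|I|}(Z_n)\big)^2$$

on $I$. In the induction step $|I|=4\ell$, and (11) applies. In the base case $|I|=1$, and $\omega_1(\varphi)=2\Phi(-1/2)>1/2$. In both cases the intensity is at least $c/8=\nu$.

Thin each part to intensity exactly $\nu$. The retained pulses form independent masks on the given windows. Given the censuses, their positions are independent of all records and of all other visiting pulses. Putting every other pulse into $Y^\circ$ gives the required masked law. ∎

### D. Completion of the Proof

Take $t=0$ and $p\ge\max(8,3/\epsilon)$. In part (b) put $x=L/c^2$. We may assume that $x$ is smaller than a constant depending on $p$ and $b$, since otherwise the bounds are trivial. In both parts $c$ is then large and $x\ge c^{-2}$. Set

$$n=\lceil x^{4/p}c^2\rceil,\qquad\eta=\sqrt n/c.$$

Then $n\ge c$ and $x^{2/p}\le\eta\le2x^{2/p}$. For small $x$, (10) applies up to $2n$ steps. The number $n$ stays fixed as $\sigma\to0$.

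Let $t_0$ be the first pulse of source 1 after $-n\mu_1$, followed by $t_1,t_2,\dots$. With probability $1-o(1)$, its pulses in $[-1,b+1]$ have indices $|i-n|\le b+2$. Only these indices need be considered.

Reveal all pulses of source 1 except $t_1,\dots,t_{2n-1}$. Up to $o(1)$ in total variation, the deviations of the hidden pulses from linear interpolation, in units of $\sigma$, form a Gaussian bridge from 0 to 0. Center a window at each interpolated time, with the scale $\ell$ of Lemma 4. These windows are disjoint and of bounded range with probability $1-o(1)$.

Replace the other $K-1$ sources by their masked law. Reveal $Y^\circ$, the channel outputs, and whether the bridge stays in $W$. Every receiver is a function of the revealed data and the periods.

On the event that the bridge stays in $W$, (6) shows that its $i$-th position and the outputs have joint law $\Gamma_i(dy)\,Q^{\otimes(2n-1)}(dO)$, where

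$$\Gamma_i(dy)=\frac{Z_i(y)Z'_{2n-i}(y)}{\varphi_{2n}(0)}\,\xi_i(dy).$$

Here $Z'$ is built from the other end of the bridge. The three random factors are independent under the product law, which we again call $Q$. The total mass of $\Gamma_i$ is $T=Z_{2n}(0)/\varphi_{2n}(0)$, and the posterior law of the $i$-th position is $\pi_i=\Gamma_i/T$.

Let $\mathcal G$ be the event that the bridge stays in $W$ and $T\ge1/2$. By the reflection principle, the exit probability is at most

$$e_0=2e^{-(128\ell)^2/n}\le2e^{-1/(C\eta^2)}.$$

The event that the bridge stays in $W$ and $T<1/2$ has probability $E_Q[T;T<1/2]\le Q(T<1/2)$. Apply Markov's inequality to $G_{2n}(0)$ and to $|R_{2n}(0)|^p$, using (10). This gives

$$P(\mathcal G^c)\le5e_0+C_p\eta^{p/2}\le C_px. \tag{15}$$

For any family of sets $B$, which may depend on the outputs,

$$E\Big[\sum_B\pi_i(B)^p;\mathcal G\Big]\le2^{p-1}E_Q\sum_B\Gamma_i(B)^p. \tag{16}$$

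By (10), the density of $\Gamma_i$ with respect to $\xi_i$ has $p$-norm at most $4\varphi_v(y)$, where $v=i(2n-i)/(2n)\ge n/4$.

*Part (a).* Partition the line into intervals $B$ of length $h=xc$, and note that $1\le h\le\sqrt n$. Minkowski's inequality given $\xi_i$, followed by (7), yields $\|\Gamma_i(B)\|_p\le C_ph\sup_B\varphi_v$. Hence (16) is at most

$$C_p(h/\sqrt n)^{p-1}=C_p(x/\eta)^{p-1}.$$

An interval of length $2h$ meets at most three of the sets $B$. Bound $\max_B\pi_i(B)$ by $(\sum_B\pi_i(B)^p)^{1/p}$, sum over the relevant indices $i$, and use (15). We obtain

$$\limsup P(\Delta_1\le h\sigma)\le C_p\big(x+(x/\eta)^{1-1/p}\big)\le C_px^{1-3/p}. \tag{17}$$

*Part (b).* Let the sets $B$ be the single output points. By (8), the left side of (16) is at most

$$C_p\nu^{1-p}\int\varphi_v^p\le C_p(\eta c^2)^{1-p}.$$

Let $S_k$ be the set of pulses in $[0,1)$ whose list contains $k$. First suppose that all $|S_k|$ are bounded by a constant $A$. The replacements above then change the expectations of $|S_1|$ and $|S_1\cap X_1|$ by $o(1)$. Hölder's inequality gives

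$$E|S_1\cap X_1|\le o(1)+C_px+C_p\Big(\frac{E|S_1|}{\eta c^2}\Big)^{1-1/p}.$$

The same holds for every source, with a uniform $o(1)$. We have $\sum_kE|S_k|\le L\Lambda$ and $K/C\le\Lambda\le K$. Averaging over $k$ and using concavity bounds $\limsup P_s$ by the right side of (17).

For a general receiver, replace $S_k$ by the empty set whenever $|S_k|>A$. By the Markov and Cauchy–Schwarz inequalities, this lowers $P_s$ by at most $C(L/A)^{1/2}$. Letting $A\to\infty$ after $\sigma\to0$ proves (3). ∎

## APPENDIX C
## PROOF OF THEOREM 3

*Sufficiency.* If $K\sigma^2\to0$, then $c_+\sigma\to0$, and (1) with $r=(c_+\sigma)^{1/2}$ gives $\Delta_1\to0$ in probability.

If $K\sigma\to0$, choose $r$ with $r/\sigma\to\infty$ and $Kr\to0$. Use the claims of Appendix A with $s=0$. By the argument for (5), each source claims exactly its own pulses with probability $1-o(1)$, and it never claims more than two. The expected numbers of missed pulses and of false claims are thus $o(K)$, so $P_e^*\to0$.

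*Necessity in (a).* This is the exchange argument of [1]. The optimum rule can be taken symmetric in the sources, and a receiver can simulate additional sources. So $P_e^*$ is nondecreasing in $K$, and it suffices to treat a load tending to a positive finite limit.

Consider an interval of length $\sigma$. By the Poisson approximation in Step 1 of Lemma 4, which holds at every load, the following event has probability bounded below. The interval contains exactly two pulses, from different sources, and their four adjacent spacings are within $\sigma$ of the respective periods.

Exchanging the two labels preserves $Y$ and multiplies the likelihood by at least $e^{-8}$. A receiver errs on at least one of the two configurations, so its expected number of errors in the interval is bounded below. A unit of time contains $\lfloor1/\sigma\rfloor$ such intervals, while $\Lambda=O(1/\sigma)$. Hence $\liminf P_e^*>0$.

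*Necessity in (b).* Take $t=0$, and suppose that $K\sigma^2\ge\gamma>0$ along a subsequence. By Lebesgue's differentiation theorem and Fatou's lemma, the probability that another period lies within $\sigma^2$ of $\mu_1$ has lower limit at least $E[1-e^{-2\gamma g(\mu_1)}]>0$. Condition on periods for which this happens. Call the other source 2, and reveal all the remaining sources.

Let $n=\lceil\sigma^{-2}\rceil$. Let $\alpha_0,\dots,\alpha_{2n}$ and $\beta_0,\dots,\beta_{2n}$ be the first pulses of sources 1 and 2 after $-n\mu_1$. At a cost $o(1)$, take their spacings to be untruncated. Given their initial values,

$$S_i=\alpha_i+\beta_i\quad\text{and}\quad D_i=\alpha_i-\beta_i$$

are independent Gaussian random walks. Interpolate $D$ to a Brownian motion with drift on $[0,2n]$.

Given its endpoints, $D$ is a Brownian bridge. Its law is therefore unchanged if its sign is reversed between its first and last zeros. This reflection exchanges $\alpha_i$ and $\beta_i$ between those zeros and leaves $Y$ unchanged.

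Put $m=\lceil2b\rceil+6$. Let $\mathcal E$ be the event that all of the following hold:

- $|S_n|\le1$, and $D$ has a zero on each side of $n$.
- $1/4\le|D|\le1/2$ throughout $[n-m,n+m]$.
- The spacings of both sources in this index range are at least $3/4$.

The event $\mathcal E$ is invariant under the reflection. To bound its probability, note that with probability $1-o(1)$ the initial values make $D_0$ and the conditional mean of $S_n$ bounded by a constant. Over $n$ steps each walk gains variance $2+o(1)$, and the drift of $D$ is at most $1+o(1)$. Over $2m$ steps, the fluctuations tend to zero. Brownian scaling thus shows that $P(\mathcal E)$ is bounded below.

On $\mathcal E$, the pulses with $|i-n|\le m$ extend beyond both ends of $[-1,b+1]$. Among them, every pulse of source 1 is at distance at least $1/4$ from every pulse of source 2. No time in $[0,b]$ is therefore within $1/9$ of source 1 both before and after the reflection. For any tracker, the conditional probability of $\Delta_1>1/9$ is at least $P(\mathcal E)/2-o(1)$, so $\Delta_1$ does not tend to zero. ∎

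## REFERENCES

[1] J. Young, A. Høst-Madsen, and E.-M. Nosal, "Deinterleaving of mixtures of renewal processes," *IEEE Trans. Signal Process.*, vol. 67, no. 4, 2019.

[2] H. K. Mardia, "New techniques for the deinterleaving of repetitive sequences," *IEE Proc. F*, vol. 136, no. 4, 1989.

[3] D. Stowell and M. D. Plumbley, "Segregating event streams and noise with a Markov renewal process model," *J. Mach. Learn. Res.*, vol. 14, 2013.

[4] G. Seroussi, W. Szpankowski, and M. J. Weinberger, "Deinterleaving finite memory processes via penalized maximum likelihood," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[5] J. Pinsolle, O. Goudet, C. Enderli, S. Lamprier, and J.-K. Hao, "Deinterleaving of discrete renewal process mixtures with application to electronic support measures," arXiv:2402.09166, 2024.

[6] J. Ding, Y. Wu, J. Xu, and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," *Probab. Theory Relat. Fields*, vol. 187, 2023.

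[7] U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová, "Planted matching problems on random hypergraphs," arXiv:2209.03423, 2022.

[8] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," arXiv:2404.07263, 2024.

[9] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[10] T. Alberts, K. Khanin, and J. Quastel, "The intermediate disorder regime for directed polymers in dimension 1+1," *Ann. Probab.*, vol. 42, no. 3, 2014.

[11] D. H. Staelin, "Fast folding algorithm for detection of periodic pulse trains," *Proc. IEEE*, vol. 57, no. 4, 1969.

[12] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vols. I and II, 2nd ed. Springer, 2003 and 2008.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.

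[14] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 43, 1978.

[15] D. Khoshnevisan, *Analysis of Stochastic Partial Differential Equations*. Amer. Math. Soc., 2014.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
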